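# Poisson-Kingman Laws Induced By Poisson-Kingman Coagulations of Stable Gibbs Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, James and Lau (2006) show that $PD(\alpha,\theta)$, coagulated by a Poisson-Kingman law tempered by the power $-\theta/\alpha$ of its total mass, is again Poisson-Kingman. This work enlarges their class and proves a converse. Let an $\alpha$-stable Poisson-Kingman (Gibbs) law, $0<\alpha<1$, be coagulated by $PK(\rho,\gamma)$, with both mixing distributions arbitrary. We impose a regularity and growth condition on $\rho$ at the origin. It holds when the tail of $\rho$ is regularly varying there with index in $(-1,0)$, and it excludes the gamma case. Under this condition the result is Poisson-Kingman if and only if the first law is some $PD(\alpha,\theta)$ and $\gamma$ tempers the total mass by $t^{-\theta/\alpha}e^{-bt}$ for some real $b$. Negative $b$ can give laws outside the earlier class, including a three-parameter version of Pitman's diagram. We also obtain the corresponding classification when the two mixing variables have an arbitrary joint law, and we identify the dual fragmentation on mass partitions.

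*Keywords and phrases.* Coagulation-fragmentation, Gibbs partitions, Nyman's theorem, Poisson-Kingman models, stable subordinator, two-parameter Poisson-Dirichlet.

## 1. Introduction

Let $\mathcal P_1^\downarrow$ be the set of nonincreasing nonnegative sequences with sum one. Given $V,W\in\mathcal P_1^\downarrow$, cut $[0,1]$ into intervals of lengths $W_j$ and place the masses $V_i$ at independent uniform points. The ranked totals received by the intervals form a sequence $Y$, called $V$ *coagulated* by $W$. If $V$ and $W$ are independent with laws $P$ and $Q$, the law $R$ of $Y$ is $P$ coagulated by $Q$. The conditional law of $V$ given $Y$ is the dual fragmentation. See Pitman (2006, Chapter 5).

The basic example is due to Pitman (1999). For $0<\alpha<1$, $0\le\beta<1$ and $\theta>-\alpha\beta$,
$$
PD(\alpha,\theta)\quad\underset{PD(\alpha,-\alpha\beta)\text{-FRAG}}{\overset{PD(\beta,\theta/\alpha)\text{-COAG}}{\rightleftarrows}}\quad PD(\alpha\beta,\theta).\tag{1.1}
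$$
All the laws in (1.1) are Poisson-Kingman laws $PK(\rho,\gamma)$. Such a law is specified by a Lévy density $\rho$, whose total mass has a density $f$, and by a mixing distribution $\gamma$ which replaces $f(t)dt$. We use the term under the standing regularity assumption of Pitman (2003), recalled in Section 2.

The main theorem of Ho, James and Lau (2006) keeps $P=PD(\alpha,\theta)$ and takes $Q=PK(\rho,\gamma)$ with $\gamma(dt)\propto t^{-\theta/\alpha}f(t)dt$. It identifies $R$ as a Poisson-Kingman law, and gives the dual fragmentation through its exchangeable partition probability function (EPPF).

Later work has produced more examples by letting $V$ and $W$ be dependent. James (2010) treats a subclass of the stable Poisson-Kingman laws. Ho, James and Lau (2025) reach the stable Poisson-Kingman laws with a general mixing density. James (2025) builds coupled systems from arbitrary subordinators. In another direction, Camerlenghi, Lijoi, Orbanz and Prünster (2019) and Bassetti, Casarin and Rossini (2020) express the EPPF of a hierarchical model as a sum over refinements. These results give constructions and formulas. They do not say which coagulations remain in the Poisson-Kingman class.

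We answer this question when $P$ is any $\alpha$-stable Poisson-Kingman law and $Q=PK(\rho,\gamma)$, where $\gamma$ is arbitrary and $\rho$ satisfies condition (B) of Section 2.3. Theorem 6.1 states that $R$ is Poisson-Kingman, for some Lévy density and some mixing distribution, exactly when
$$
P=PD(\alpha,\theta),\qquad \gamma(dt)\propto t^{-\theta/\alpha}e^{-bt}f(t)\,dt\qquad\text{for some }\theta>-\alpha,\ b\in\mathbb R.\tag{1.2}
$$
If $\int e^{-bt}f(t)dt<\infty$, the exponential can be absorbed into $\rho$, and the sufficiency of (1.2) is the theorem of Ho, James and Lau (2006). This integral may however be infinite, and Section 6.1 gives such laws lying outside their class.

Theorem 6.1 is deduced from Theorem 5.1, in which the two mixing variables have an arbitrary joint law. For stable $\rho$, that theorem shows that the dependent couplings of Ho, James and Lau (2025), extended to singular mixing laws and exponential tilts, are the only ones of this type with a Poisson-Kingman output.

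The main work is the proof of necessity. We realize the coagulation by running a stable subordinator for a time $T$, until it reaches a level $L$. A block of small mass $x$ uses time of order $x^\alpha$, which is much larger than $x$. Inserting about $x^{-\alpha}$ such blocks therefore shifts $T$ while adding almost nothing to $L$. In a Poisson-Kingman law, this insertion multiplies all correlation functions by asymptotically the same factor. This yields convolution equations for the law of $T$ given $L$, which we solve by a theorem of Nyman (1950).

The subordinator representation is not new; see Pitman and Yor (1997), Bertoin and Pitman (2000) and the papers above. The Palm formulas come from Perman, Pitman and Yor (1992). Our recovery of $L$ from the small masses is modelled on the $\alpha$-diversity of Pitman (2003).

## 2. Construction of Poisson-Kingman Laws and Their Coagulations

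Let $\rho$ be a Lévy density on $(0,\infty)$, so that $\int(1\wedge s)\rho(s)ds<\infty$. Let $J=(J_j)$ be the points of a Poisson process with intensity $\rho$, and let $T=\sum_jJ_j$. Then $\mathbb E e^{-\lambda T}=e^{-\psi(\lambda)}$, where $\psi(\lambda)=\int(1-e^{-\lambda s})\rho(s)ds$.

As in Pitman (2003, Section 3), we call $\rho$ *regular* if $T$ has a strictly positive continuous density $f$ on $(0,\infty)$ and
$$
tf(t)=\int_0^t s\rho(s)f(t-s)\,ds\qquad\text{for all }t>0.\tag{2.1}
$$
For almost every $t$, (2.1) holds automatically, by differentiation of the Laplace transform. All densities are extended by zero to $(-\infty,0]$.

For regular $\rho$, the law $\mathbb P^\rho_t$ of $J$ given $T=t$ is defined for every $t>0$ by size-biased sampling. The first pick has density $s\rho(s)f(t-s)/(tf(t))$, and given its value $s$ the other points have law $\mathbb P^\rho_{t-s}$. The law of the ranked sequence $J/t$ is $PK(\rho|t)$, and $PK(\rho,\gamma)=\int PK(\rho|t)\gamma(dt)$.

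Write $|\mathbf s|=s_1+\dots+s_k$. Iterating the sampling rule and dividing by the probabilities of the picks gives, for $F\ge0$,
$$
\mathbb E^\rho_t\sum F(J_{i_1},\dots,J_{i_k};J^-)=\int \mathbb E^\rho_{t-|\mathbf s|}[F(\mathbf s;J)]\,\frac{f(t-|\mathbf s|)}{f(t)}\prod_{i=1}^k\rho(s_i)\,ds_i.\tag{2.2}
$$
The sum is over $k$-tuples of distinct indices, and $J^-$ denotes the remaining points. In particular, the $k$-th *correlation function* of $\mathbb P_t^\rho$ is $\prod_i\rho(s_i)\,f(t-|\mathbf s|)/f(t)$.

### 2.1 Stable and two-parameter models

Fix $0<\alpha<1$ and put $\kappa=1/(1-\alpha)>1$. Let $\rho_\alpha(s)=\alpha s^{-1-\alpha}/\Gamma(1-\alpha)$, and let $f_\alpha$ be the density with Laplace transform $e^{-\lambda^\alpha}$. The laws $PK(\rho_\alpha,\gamma_1)$ are those of the Gibbs partitions of index $\alpha$ (Gnedin and Pitman, 2006). The function $s^{-\theta}f_\alpha(s)$ is integrable exactly when $\theta>-\alpha$, and taking $\gamma_1$ proportional to it gives $PD(\alpha,\theta)$.

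The stable subordinator has density $q(s,x)=s^{-1/\alpha}f_\alpha(xs^{-1/\alpha})$ at time $s$. The function $f_\alpha$ is positive and continuous, with $f_\alpha(y)\sim\rho_\alpha(y)$ as $y\to\infty$ and $-\log f_\alpha(y)\sim\mathrm{const}\cdot y^{-\alpha\kappa}$ as $y\to0$ (Zolotarev, 1986). Hence
$$
c\,v\,e^{-Cv^\kappa}\le x\,q(s,x)\le C\,v\,e^{-cv^\kappa},\qquad v=s/x^{\alpha}.\tag{2.3}
$$
Here and below, $c$ and $C$ are positive constants whose values may change.

### 2.2 Coupled models

Let $\rho$ be regular, and let $(T,S)$ be any pair of positive random variables. Given $(T,S)$, take independent $V\sim PK(\rho_\alpha|S)$ and $W\sim PK(\rho|T)$. Let $Y$ be $V$ coagulated by $W$. Put
$$
L=ST^{1/\alpha},\qquad \pi=\text{law of }(T,L),\qquad p(t,l)=f(t)q(t,l).
$$
Ordinary coagulation is the case where $S$ and $T$ are independent.

Given $(T,L)=(t,l)$, the model has the following realization. Take $J=tW$ and an independent stable subordinator bridge from $0$ to $l$ on $[0,t]$. The jumps of the bridge, divided by $l$, have law $PK(\rho_\alpha|lt^{-1/\alpha})$, and they occur at independent uniform times. Cut $[0,t]$ into intervals of lengths $J_j$, and let $X_j$ be the increment over the $j$-th interval. Then $Y$ is the ranked version of $X/l$. Denote the law of the pairs $(J_j,X_j)$ by $\mathbb P_{t,l}$.

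The increments over $k$ intervals of lengths $s_i$ have joint density
$$
\frac{q(t-|\mathbf s|,l-|\mathbf x|)}{q(t,l)}\prod_i q(s_i,x_i).
$$
Given these increments, the rest of the path is again a bridge. So (2.2) gives
$$
\begin{aligned}
&\mathbb E_{t,l}\sum F\big((J_{i_n},X_{i_n})_{n\le k};(J,X)^-\big)\\
&\quad=\int\mathbb E_{t-|\mathbf s|,\,l-|\mathbf x|}\big[F\big((s_i,x_i)_{i\le k};(J,X)\big)\big]\frac{p(t-|\mathbf s|,l-|\mathbf x|)}{p(t,l)}\prod_{i=1}^k\rho(s_i)q(s_i,x_i)\,ds_i\,dx_i.
\end{aligned}\tag{2.4}
$$
In the special case $\pi(dt,dl)=p(t,l)\,dt\,dl$, the pairs form a Poisson process with intensity $\rho(s)q(s,x)$. Then $X$ is Poisson with intensity
$$
\hat\rho(x)=\int_0^\infty\rho(s)q(s,x)\,ds.
$$

### 2.3 A condition on the small jumps

Put $K(r)=\int_{r/2}^r\rho(s)ds$. Our necessity results use the following condition.

**(B)** *As $r\to0$, $K(r)/\log(1/r)\to\infty$. Moreover, for some $\beta_0\in[0,1)$, $r_0>0$ and $C<\infty$,*
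$$
C^{-1}K(r')\le K(r)\le C(r'/r)^{\beta_0}K(r')\qquad(0<r\le r'\le r_0).
$$

By Potter's bounds, (B) holds if $\int_r^\infty\rho$ is regularly varying at $0$ with index in $(-1,0)$. This covers the stable, generalized gamma and stable-beta Lévy densities of positive index. It also holds if $\rho(s)\asymp s^{-1}\log^a(1/s)$ near $0$ with $a>1$. It places no restriction on $\rho$ away from the origin.

**Lemma 2.1.** *Under (B), $\rho$ is regular, and $f$ is bounded and continuous on $\mathbb R$.*

*Proof.* We have $\int(1-\cos\xi s)\rho(s)ds\ge cK(1/|\xi|)$. So the characteristic function of $T$ is integrable, and $f$ is bounded and continuous. Both sides of (2.1) are then continuous, so (2.1) holds everywhere.

Suppose $f(t)=0$ for some $t>0$. By (2.1) and induction, $f(t-ns)=0$ for all $n\ge1$ and all $s>0$ in the support of $\rho$. There are arbitrarily small such $s$, so $f$ vanishes on $(0,t)$. This contradicts $\mathbb P(T<t)>0$ for the Poisson total $T$. ∎

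## 3. Small Masses

### 3.1 Tail events

A measurable set of configurations is a *tail event* if adding or deleting finitely many points does not affect membership. For a Poisson process whose intensity is a Lévy density, a tail event has probability $0$ or $1$, by Kolmogorov's law.

**Lemma 3.1.** *Let $\mathcal A$ be a tail event.*

*(i) For every $(t,l)$, $\mathbb P_{t,l}(X\in\mathcal A)$ equals the probability of $\mathcal A$ for the Poisson process with intensity $\hat\rho$.*

*(ii) For every regular $\rho'$ and every $t$, $\mathbb P_t^{\rho'}(\mathcal A)$ equals its probability for the Poisson process with intensity $\rho'$.*

*Proof.* The Poisson probability is $0$ or $1$, and $p>0$. So (i) holds for Lebesgue almost every $(t,l)$. Now apply (2.4) with $k=1$ and $F=(x/l)\mathbf 1\{X^-\in\mathcal A\}$. This writes $\mathbb P_{t,l}(X\in\mathcal A)$ as an average of $\mathbb P_{t',l'}(X\in\mathcal A)$ under an absolutely continuous law for $(t',l')$, which proves (i). Part (ii) follows in the same way from (2.2). ∎

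### 3.2 The time used by a small block

Assume (B) for the rest of this section. Put
$$
I_r=[r^{1/\alpha},2r^{1/\alpha}],\qquad z(r)=\int_{I_r}\hat\rho(x)dx.
$$
A *pair of type $r$* is a random pair $(\tau,\xi)$ with density $\rho(s)q(s,x)\mathbf 1\{x\in I_r\}/z(r)$. Let $\lambda_r$ be the law of $\tau$, and let $m(r)$ be its mean.

**Lemma 3.2.** *For all sufficiently small $r$, with constants independent of $r$ and $\varepsilon$:*

*(i) $z(r)\asymp K(r)$, $m(r)\asymp r$, and $\mathbb E\exp(c(\tau/r)^\kappa)\le C$;*

*(ii) for $0<\varepsilon<1$, the restriction of $\lambda_r$ to $(0,\varepsilon r]$ is at most $C_0\,\varepsilon^{1-\beta_0}\lambda_{\varepsilon r}$.*

*Proof.* By (2.3),
$$
c\,\frac sr\,e^{-C(s/r)^\kappa}\le\int_{I_r}q(s,x)dx\le C\,\frac sr\,e^{-c(s/r)^\kappa}.\tag{3.1}
$$
For each fixed $c'>0$ we claim that
$$
\int_0^\infty\frac sr\,e^{-c'(s/r)^\kappa}\rho(s)ds\le CK(r).\tag{3.2}
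$$
Split the integral into dyadic intervals and use (B). The range $s\le r$ contributes at most $CK(r)\sum_{i\ge0}2^{-i(1-\beta_0)}$. The range $r<s\le r_0/2$ contributes at most $CK(r)\sum_{i\ge1}2^i\exp(-c'2^{\kappa(i-1)})$. The remaining range contributes a bounded amount, while $K(r)\to\infty$. This proves (3.2).

The upper bounds in (i) follow from (3.1) and (3.2). The lower bounds follow by restricting to $r/2<s\le r$.

For $s\le\varepsilon r$, the density of $\lambda_r$ is at most $Cs\rho(s)/(rK(r))$. That of $\lambda_{\varepsilon r}$ is at least $cs\rho(s)/(\varepsilon rK(\varepsilon r))$. Since $\varepsilon K(\varepsilon r)/K(r)\le C\varepsilon^{1-\beta_0}$, this proves (ii). ∎

### 3.3 Recovering the total mass

**Lemma 3.3.** *There is a measurable function $\Lambda$ of configurations, with values in $[0,\infty]$ and depending only on $\alpha$ and $\rho$, with these properties. It is unaffected by finitely many points, it satisfies $\Lambda(ay)=\Lambda(y)/a$ for $a>0$, and $\Lambda(Y)=L$ almost surely for every $\pi$.*

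*Proof.* Let $w(u)^2=\int_{e^{-u}}^\infty\hat\rho(x)dx$, with $w\ge0$. The function $w$ is continuous and increasing. Since $z(r)/\log(1/r)\to\infty$, we have $w(u)/u\to\infty$.

For each $n$ there is therefore a $v\ge n$ with $w(v+1/n)-w(v)\ge2n$. Choose $u_n\in[v,v+1/n]$ at which $w$ equals the average of its values at the two endpoints. Then
$$
w(u_n+1/n)\ge w(u_n)+n,\qquad w(u_n-1/n)\le w(u_n)-n.
$$
Define
$$
\Lambda(y)=\inf\Big\{a>0:\ \liminf_{n\to\infty}\frac{\sqrt{\#\{j:ay_j>e^{-u_n}\}}-w(u_n)}{n}\ge0\Big\}.
$$
The first two properties are immediate, and the lower limit is monotone in $a$.

For the Poisson process with intensity $\hat\rho$, the count is Poisson with mean $w(u_n+\log a)^2$. Any Poisson variable $N$ satisfies $\mathbb E(\sqrt N-\sqrt{\mathbb EN})^2\le1$. By Chebyshev's inequality and Borel-Cantelli, the square root of the count is eventually within $n/2$ of $w(u_n+\log a)$.

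Almost surely, the lower limit is thus at least $1/2$ for rational $a>1$ and at most $-1/2$ for rational $a<1$. So $\Lambda=1$ almost surely in the Poisson case. By Lemma 3.1, $\Lambda(X)=1$ almost surely for every $\pi$. Hence $\Lambda(Y)=\Lambda(X/L)=L$. ∎

**Lemma 3.4.** *Suppose $Y\sim PK(\rho',\gamma')$ with $\rho'$ regular. After a common rescaling of $\rho'$ and $\gamma'$, $L$ has law $\gamma'$, and $X$ given $L=l$ has law $\mathbb P_l^{\rho'}$. Moreover,*
$$
\varphi(r):=\frac1{z(r)}\int_{I_r}\rho'(x)dx\longrightarrow1\qquad(r\to0).
$$

*Proof.* Let $T'\sim\gamma'$, and let $X'$ have law $\mathbb P^{\rho'}_{T'}$ given $T'$. By Lemma 3.1, $\Lambda(X')$ is almost surely a constant $a_0\in[0,\infty]$.

The variable $a_0T'=\Lambda(X'/T')$ has the law of $\Lambda(Y)=L$, so $0<a_0<\infty$. Replacing $X'$ by $a_0X'$, we may assume $a_0=1$. Then $(X,L)$ and $(X',T')$ are the images of $Y$ and $X'/T'$ under the same map $y\mapsto(\Lambda(y)y,\Lambda(y))$. They therefore have the same law.

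Suppose $\varphi(r_n)$ stays away from $1$ along some sequence $r_n\to0$. We may assume $z(r_n)\ge n^2$. Consider the tail event that the number of points in $I_{r_n}$, divided by $z(r_n)$, tends to $1$.

By Chebyshev's inequality and Borel-Cantelli, this event is almost sure for the Poisson process with intensity $\hat\rho$. By Lemma 3.1 it is almost sure for $X$, hence for $X'$, and hence for the Poisson process with intensity $\rho'$. For that process the count is Poisson with mean $\varphi(r_n)z(r_n)$. This forces $\varphi(r_n)\to1$, a contradiction. ∎

## 4. Correlation Functions of a Poisson-Kingman Output

Throughout this section (B) holds and $Y\sim PK(\rho',\gamma')$, scaled as in Lemma 3.4. Let $f'$ denote the density of the total mass for $\rho'$. Our aim is to determine $\pi$.

### 4.1 The basic identity

For $\mathbf x=(x_1,\dots,x_k)$ with $k\ge0$, and for $y>0$, define functions of time by
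$$
\nu_x(s)=\rho(s)q(s,x),\qquad \Phi_{\mathbf x,y}=\nu_{x_1}*\dots*\nu_{x_k}*p(\cdot,y).
$$
By (2.3), $\int e^{cs^\kappa}\nu_x(s)ds<\infty$ for some $c>0$ depending on $x$. Together with Lemma 2.1, this shows that $\Phi_{\mathbf x,y}(t)$ is jointly continuous in $(t,y)\in\mathbb R\times(0,\infty)$. It is positive exactly when $t>0$.

For fixed $\mathbf x$ and $y$, and uniformly in $y',y''\in[y/2,y]$, we have
$$
\Phi_{\mathbf x,y'}(t)\le Ce^{-ct^\kappa}\qquad(t\ge0),\tag{4.1}
$$
$$
\Phi_{\mathbf x,y'}(t)\le C\,\Phi_{\mathbf x,y''}(t)\qquad(t\le1).\tag{4.2}
$$
Both bounds hold for $k=0$ by (2.3) and the boundedness of $f$. Both are preserved by convolution with $\nu_x$.

Let $\pi_l$ be the law of $T$ given $L=l$, and put $G_l(dt)=\pi_l(dt)/p(t,l)$. This is a nonzero measure, finite on compact subsets of $(0,\infty)$. Compute the correlation functions of $X$ given $L$ once from (2.4) and once from (2.2). For $\gamma'$-almost every $l$, every $k\ge 0$, and almost every $\mathbf x$ with $|\mathbf x|<l$, we obtain
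$$
\int\Phi_{\mathbf x,\,l-|\mathbf x|}(t)\,G_l(dt)=\frac{f'(l-|\mathbf x|)}{f'(l)}\prod_{i=1}^k\rho'(x_i).\tag{4.3}
$$

Fix such an $l$ and write $G=G_l$. Call $\mathbf x$ *good* if (4.3) holds at $\mathbf x$ and, for each $N$, at almost every extension of $\mathbf x$ by $N$ coordinates with total sum less than $l$. By Fubini's theorem almost every $\mathbf x$ is good. The empty vector $\emptyset$ is good.

For good $\mathbf x$, put $y=l-|\mathbf x|$ and
$$
A_{\mathbf x}(u)=\int\Phi_{\mathbf x,y}(t-u)\,G(dt),\qquad u\ge0.
$$
Then $A_{\mathbf x}(0)$ is positive, and it is finite by (4.3).

Let $(\tau_i,\xi_i)$, $i\le N$, be independent pairs of types $r_1,\dots,r_N$, where $\sum_i2r_i^{1/\alpha}\le y/2$. Put $U=\sum_i\tau_i$ and $\Xi=\sum_i\xi_i$. Integrate (4.3) over $N$ extra coordinates in $\prod_iI_{r_i}$, and divide by $\prod_iz(r_i)$. This gives
$$
\mathbb E\int\Phi_{\mathbf x,\,y-\Xi}(t-U)\,G(dt)=A_{\mathbf x}(0)\,\frac{\mathbb Ef'(y-\Xi)}{f'(y)}\prod_{i=1}^N\varphi(r_i).\tag{4.4}
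$$
The middle factor on the right is bounded, because $f'$ is continuous on $[y/2,y]$.

We wish to let $U\to u$ and $\Xi\to0$ in (4.4). Since $\pi$ is arbitrary, $G$ could be very large near $0$ and near $\infty$. We control both ends by using (4.4) itself.

### 4.2 Growth at infinity

**Lemma 4.1.** *As $t\to\infty$, $G([t,t+1])\le\exp(o(t^\kappa))$. Consequently $\int_{t_0}^\infty e^{-ct^\kappa}G(dt)<\infty$ for all $c,t_0>0$.*

*Proof.* Take $\mathbf x=\emptyset$, so that $y=l$. For large $t$ put
$$
r=(\delta/t)^{\kappa-1},\qquad N_t=\lceil2t/m(r)\rceil.
$$
Then $N_t\le Ct/r$ and $2N_tr^{1/\alpha}\le 2C\delta$. Fix $\delta$ so small that $2C\delta\le l/2$. With this choice, $N_t=O(t^\kappa)$.

Take $N_t$ independent pairs of type $r$, and let $U_N$ and $\Xi_N$ be their partial sums. By Lemma 3.2,
$$
\mathbb P(U_{N_t}\le t)\le CN_tr^2/t^2\to0,\qquad \mathbb P\Big(\max_{i\le N_t}\tau_i>1\Big)\le CN_te^{-cr^{-\kappa}}\to0.
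$$
So, with probability at least $1/2$, some $U_N$ with $N\le N_t$ lies in $[t-2,t-1]$.

For that $N$ and all $t'\in[t,t+1]$, the value $p(t'-U_N,l-\Xi_N)$ is at least the positive minimum of $p$ on $[1,3]\times[l/2,l]$. Summing (4.4) over $N\le N_t$ gives
$$
G([t,t+1])\le C\,N_t\max(1,\varphi(r))^{N_t}.
$$
Since $\varphi(r)\to1$, the right side is $\exp(o(t^\kappa))$. ∎

### 4.3 The shift equation

**Lemma 4.2.** *The limit $b=-\lim_{r\to0}\log\varphi(r)/m(r)$ exists and is finite. For every good $\mathbf x$,*
$$
A_{\mathbf x}(u)=e^{-bu}A_{\mathbf x}(0),\qquad u\ge0.\tag{4.5}
$$

*Proof.* Fix $u>0$ and a good $\mathbf x$. Use (4.4) with $N=\lfloor u/m(r)\rfloor$ pairs of type $r$, and let $r\to0$. For small $r$ we have $c_1\le Nr\le C_1$, with constants depending on $u$.

It follows that $\Xi\le2Nr^{1/\alpha}\to0$. Also $\mathbb EU\to u$ and $\operatorname{Var}U\le CNr^2\to0$, so $U\to u$ in probability.

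Let $C_0$ be as in Lemma 3.2(ii). Choose $\varepsilon\in(0,1)$ so small that
$$
C_0\varepsilon^{1-\beta_0}<1/16,\qquad t_0:=c_1\varepsilon/2<\min(1,u).
$$
We split the integral on the left of (4.4) at $t_0$.

*The range $t>t_0$.* By convexity, $U^\kappa\le C_1^\kappa N^{-1}\sum_i(\tau_i/r)^\kappa$. For any fixed $M>0$ and all sufficiently large $N$, Lemma 3.2(i) and Jensen's inequality give
$$
\mathbb Ee^{MU^\kappa}\le\Big(\mathbb E\,e^{MC_1^\kappa N^{-1}(\tau_1/r)^\kappa}\Big)^N\le C^{MC_1^\kappa/c}.\tag{4.6}
$$
For $t,u'\ge0$ we have $t^\kappa\le2^{\kappa-1}\big((t-u')_+^\kappa+u'^\kappa\big)$. By (4.1) and Lemma 4.1, the function
$$
(u',y')\longmapsto\int_{(t_0,\infty)}\Phi_{\mathbf x,y'}(t-u')\,G(dt)
$$
is therefore continuous on $[0,\infty)\times[y/2,y]$ and bounded by $Ce^{cu'^\kappa}$. By (4.6), its values at $(U,y-\Xi)$ are uniformly integrable for small $r$. Their mean thus converges to its value at $(u,y)$. Since $t_0<u$, this value is $A_{\mathbf x}(u)$, which is therefore finite.

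*The range $t\le t_0$.* Put $\Theta(v)=\int_{(0,1]}\Phi_{\mathbf x,y}(t-v)G(dt)$. By (4.2), this range contributes at most $C\,\mathbb E[\Theta(U);U\le t_0]$.

If $U\le t_0$, then at most $t_0/(\varepsilon r)\le N/2$ of the $\tau_i$ exceed $\varepsilon r$. So at least $n=\lceil N/2\rceil$ of them are at most $\varepsilon r$.

Let $U'$ be the total time of $n$ pairs of type $\varepsilon r$ and $N-n$ pairs of type $r$, all independent. A union bound over the choice of $n$ indices, followed by Lemma 3.2(ii), gives
$$
\mathbb E[\Theta(U);U\le t_0]\le2^N(C_0\varepsilon^{1-\beta_0})^{N/2}\,\mathbb E\Theta(U').
$$
Now apply (4.2) and (4.4) to this mixed collection of pairs. For small $r$, both $\varphi(r)$ and $\varphi(\varepsilon r)$ are at most $2$, so $\mathbb E\Theta(U')\le C2^N$. The contribution of this range is thus at most $C(16C_0\varepsilon^{1-\beta_0})^{N/2}$, which tends to $0$.

*Conclusion.* Since $\mathbb Ef'(y-\Xi)\to f'(y)$, identity (4.4) now yields
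$$
\varphi(r)^{\lfloor u/m(r)\rfloor}\longrightarrow A_{\mathbf x}(u)/A_{\mathbf x}(0)<\infty\qquad\text{for every }u>0.
$$
Choose $u$ with $G((u,\infty))>0$. The limit is then positive, so $\log\varphi(r)/m(r)$ has a finite limit $-b$. The same display, for arbitrary $u$, gives (4.5). ∎

Neither $\varphi$ nor $m$ involves $l$, so the constant $b$ does not depend on $l$.

### 4.4 Solving the shift equation

We use the following theorem of Nyman (1950); see also Dales (2000, Section 4.7).

> Let $\mathcal F\subset L^1(0,\infty)$. Suppose there is no $\delta>0$ such that every member of $\mathcal F$ vanishes almost everywhere on $(0,\delta)$. Suppose also that the Laplace transforms of the members have no common zero in $\operatorname{Re}\zeta\ge0$. Then the right translates of the members of $\mathcal F$ span a dense subspace of $L^1(0,\infty)$.

**Proposition 4.3.** *For some constant $h>0$, $G(dt)=he^{-bt}dt$ on $(0,\infty)$.*

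*Proof.* For good $\mathbf x$ put $\tilde\Phi_{\mathbf x}(t)=e^{-bt}\Phi_{\mathbf x,l-|\mathbf x|}(t)$. This function is positive on $(0,\infty)$, and it is integrable by (4.1).

We first show that the Laplace transforms of these functions have no common zero. Fix $\zeta\in\mathbb C$, and let $\omega$ be either $\rho$ or $f$. We claim that
$$
\int_0^\infty e^{-\zeta s}\omega(s)q(s,x)\,ds\ne0\qquad\text{for all sufficiently small }x.\tag{4.7}
$$
Choose $\delta>0$ such that $\operatorname{Re}e^{-\zeta s}\ge1/2$ for $s\le\delta$. By (2.3), there is a $c_2>0$ such that, for small $x$,
$$
x\int_\delta^\infty e^{|\zeta|s}\omega(s)q(s,x)\,ds\le C\exp(-c_2x^{-\alpha\kappa}).
$$
The function $\omega$ has positive integral over intervals $[\delta_1,\delta_2]$ with $0<\delta_1<\delta_2$ and $\delta_2$ arbitrarily small. Taking $\delta_2$ small enough, the lower bound in (2.3) gives
$$
x\int_0^\delta\omega(s)q(s,x)\,ds\ge c\exp(-\tfrac12c_2x^{-\alpha\kappa}).
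$$
So the integral in (4.7) has positive real part for small $x$, which proves the claim.

The Laplace transform of $\tilde\Phi_{\mathbf x}$ at $\zeta-b$ is a product of $k+1$ integrals of the form (4.7), taken at $x_1,\dots,x_k$ and $l-|\mathbf x|$. For large $k$ we can choose a good $\mathbf x$ which makes all these numbers as small as required. Thus Nyman's theorem applies to the family $\{\tilde\Phi_{\mathbf x}\}$.

Put $\tilde G(dt)=e^{bt}G(dt)$. Equation (4.5) becomes
$$
\int\tilde\Phi_{\mathbf x}(t-u)\,\tilde G(dt)=A_{\mathbf x}(0),\qquad u\ge0.\tag{4.8}
$$
Evaluating $\int(\tilde\Phi_{\mathbf x}*\tilde\Phi_\emptyset)\,d\tilde G$ in two ways gives $A_{\mathbf x}(0)\int\tilde\Phi_\emptyset=A_\emptyset(0)\int\tilde\Phi_{\mathbf x}$. Hence $h=A_{\mathbf x}(0)/\int\tilde\Phi_{\mathbf x}$ does not depend on $\mathbf x$.

Let $\chi\ge0$ be continuous, with compact support in $(0,\infty)$ and integral $1$. Put $g(u)=\int\chi(t-u)\tilde G(dt)$ for $u\ge0$. The function $g$ is continuous. It is bounded by (4.8), since $\chi\le C\tilde\Phi_\emptyset$. Fubini's theorem and (4.8) give
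$$
\int_0^\infty g(u+s)\tilde\Phi_{\mathbf x}(s)\,ds=A_{\mathbf x}(0)=h\int_0^\infty\tilde\Phi_{\mathbf x}(s)\,ds,\qquad u\ge0.
$$
So the bounded function $g-h$ annihilates every right translate of every $\tilde\Phi_{\mathbf x}$. By Nyman's theorem and continuity, $g\equiv h$. Taking $u=0$ gives $\int\chi\,d\tilde G=h$ for every such $\chi$. Hence $\tilde G(dt)=h\,dt$. ∎

## 5. $PK(\rho_\alpha|S)$ Coagulated By $PK(\rho|T)$

We can now classify the coupled models of Section 2.2. The relevant joint laws of $(T,L)$ are
$$
\pi(dt,dl)=e^{-bt}f(t)q(t,l)\,dt\,H(dl),\tag{5.1}
$$
where $b\in\mathbb R$ and $H$ is any measure on $(0,\infty)$ which gives total mass one. Choose any $a\ge0$ with $b+a^\alpha\ge0$, and define
$$
\rho^*(x)=e^{-ax}\int_0^\infty e^{-bs}\rho(s)q(s,x)\,ds.\tag{5.2}
$$
This integral is finite by (2.3). For $x>0$, let $\gamma^{(x)}$ be the law of $x\tau^{-1/\alpha}$, where $\tau$ has density proportional to $e^{-bs}\rho(s)q(s,x)$.

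**Theorem 5.1.** *Let $0<\alpha<1$, let $\rho$ be regular, and let $\pi$ be any probability law on $(0,\infty)^2$. The following hold for the model of Section 2.2.*

*(i) If $\pi$ has the form (5.1), then $\rho^*$ is a regular Lévy density with Laplace exponent*
$$
\psi\big(b+(a+\lambda)^\alpha\big)-\psi(b+a^\alpha),
$$
*and $Y\sim PK(\rho^*,\gamma^*)$, where $\gamma^*$ is the law of $L$.*

*(ii) If $\pi$ has the form (5.1), then given $(Y,L)$ the sequence $V$ is obtained by splitting the masses $Y_j$ independently, in proportions with laws $PK(\rho_\alpha,\gamma^{(LY_j)})$. If (B) also holds, then $L=\Lambda(Y)$, so this is the conditional law of $V$ given $Y$.*

*(iii) Conversely, suppose that (B) holds and that $Y\sim PK(\rho',\gamma')$ for some regular $\rho'$ and some $\gamma'$. Then $\pi$ has the form (5.1).*

*Proof.* The formula for the Laplace exponent follows from $\int e^{-\lambda x}q(s,x)dx=e^{-s\lambda^\alpha}$. The same identity shows that the total mass for $\rho^*$ has density
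$$
f^*(l)=e^{\psi(b+a^\alpha)-al}\int_0^\infty e^{-bt}p(t,l)\,dt.
$$
This is positive, and it is continuous by (2.3) and dominated convergence. Taking $k=1$ and $F=x$ in (2.4) gives
$$
l\,p(t,l)=\iint x\,\rho(s)q(s,x)\,p(t-s,l-x)\,ds\,dx.
$$
Multiplying by $e^{-bt-al}$ and integrating over $t$ yields (2.1) for $(\rho^*,f^*)$. So $\rho^*$ is regular.

Under (5.1), $T$ given $L=l$ has density proportional to $e^{-bt}p(t,l)$. By (2.4), the correlation functions of the pairs $(J_j,X_j)$ given $L=l$ are
$$
\frac{f^*(l-|\mathbf x|)}{f^*(l)}\prod_{i=1}^ke^{-ax_i-bs_i}\rho(s_i)q(s_i,x_i).
$$
By (2.2), the same functions arise if we draw $X$ from $\mathbb P_l^{\rho^*}$ and give each point $x$ an independent mark with density proportional to $e^{-bs}\rho(s)q(s,x)$.

These functions determine the law. Indeed, multiplying by $\prod_ix_i/(l-x_1-\dots-x_{i-1})$ gives the density of the first $k$ pairs, sampled with bias proportional to $X_j$. This proves (i), and identifies the law of $J$ given $X$.

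Given all the pairs, the pieces of the stable bridge over the different intervals are independent stable bridges. The normalized jumps of the $j$-th piece have law $PK(\rho_\alpha|X_jJ_j^{-1/\alpha})$. Averaging over the independent marks and using Lemma 3.3 proves (ii).

Under the hypotheses of (iii), Proposition 4.3 gives $\pi_l(dt)=h(l)e^{-bt}p(t,l)dt$ for almost every $l$ under the law of $L$. Here $b$ does not depend on $l$, and $1/h(l)=\int e^{-bt}p(t,l)dt$. This is (5.1) with $H(dl)=h(l)\mathbb P(L\in dl)$. ∎

**Remark 1.** For stable $\rho$, $b=0$ and absolutely continuous $H$, part (i) is Proposition 3.1 of Ho, James and Lau (2025). Related constructions for general subordinators, with their fragmentations, appear in James (2025). Parts (i) and (ii) rest on the same kind of change of measure, written so that $e^{-bs}\rho(s)$ need not be a Lévy density. The main new assertion is (iii). It assumes neither a density nor any moment for $\pi$ or $\gamma'$.

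## 6. $PK(\rho_\alpha,\gamma_1)$ Coagulated By $PK(\rho,\gamma)$

We return to the independent coagulation of the introduction.

**Theorem 6.1.** *Let $0<\alpha<1$, let $\rho$ be regular, and let $\gamma_1,\gamma$ be arbitrary probability laws on $(0,\infty)$. Let $R$ be $PK(\rho_\alpha,\gamma_1)$ coagulated by $PK(\rho,\gamma)$.*

*(i) Suppose that, for some $\theta>-\alpha$ and $b\in\mathbb R$,*
$$
\gamma_1(ds)\propto s^{-\theta}f_\alpha(s)\,ds,\qquad\gamma(dt)\propto t^{-\theta/\alpha}e^{-bt}f(t)\,dt.\tag{6.1}
$$
*Then $R=PK(\rho^*,\gamma^*)$, with $\rho^*$ given by (5.2) and $\gamma^*(dl)\propto l^{-\theta}e^{al}f^*(l)dl$. The dual fragmentation is as in Theorem 5.1(ii).*

*(ii) If $\rho$ satisfies (B), then $R$ is a Poisson-Kingman law if and only if (6.1) holds for some $\theta>-\alpha$ and $b\in\mathbb R$.*

*Proof.* In the variables $(t,s)$, where $l=st^{1/\alpha}$, the law (5.1) with $H(dl)\propto l^{-\theta}dl$ has density proportional to
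$$
t^{-\theta/\alpha}e^{-bt}f(t)\cdot s^{-\theta}f_\alpha(s).\tag{6.2}
$$
So (i) follows from Theorem 5.1(i) and (ii).

For (ii), suppose that $R$ is Poisson-Kingman. By Theorem 5.1(iii), $\pi$ has the form (5.1). The measure $H$ is finite on compact subsets of $(0,\infty)$, because the function $h(l)$ in the preceding proof is continuous. Write $H_v(E)=H(vE)$ for $v>0$.

By (5.1), $T$ has a strictly positive density. The law of $S$ given $T=t$ is proportional to $f_\alpha(s)H_{t^{1/\alpha}}(ds)$. Since $S$ and $T$ are independent, $H_v$ is proportional to the fixed measure $\gamma_1(ds)/f_\alpha(s)$ for almost every $v$.

Every positive number is a ratio of two such values of $v$. Hence $H_v=k(v)H$ for every $v>0$, with $k(v)>0$. The function $k$ is multiplicative. It is also continuous, as one sees by integrating a continuous function of compact support. So $k(v)=v^{1-\theta}$ for some real $\theta$.

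The measure $l^{\theta-1}H(dl)$ is then invariant under dilations, and so $H(dl)\propto l^{-\theta}dl$. Thus $(T,S)$ has density proportional to (6.2). Its integrability forces $\theta>-\alpha$, and (6.1) follows. ∎

**Remark 2.** Taking $a=b=0$ in (i) recovers, for regular $\rho$, the law found in Theorems 5.1 and 6.1 of Ho, James and Lau (2006). The last step of the proof of (ii) has an antecedent in James (2010, Section 3.1). He notes that, within his family of couplings, independence occurs only in the two-parameter cases.

**Corollary 6.2.** *Let $0<\alpha,\beta<1$.*

*(i) For $\theta>-\alpha$ and $\eta>-\beta$, $PD(\alpha,\theta)$ coagulated by $PD(\beta,\eta)$ is a Poisson-Kingman law if and only if $\eta=\theta/\alpha$.*

*(ii) Let $P$ be an $\alpha$-stable Poisson-Kingman law outside the family $PD(\alpha,\theta)$, and let $\rho$ satisfy (B). Then $P$ coagulated by $PK(\rho,\gamma)$ is not Poisson-Kingman for any $\gamma$.*

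*Proof.* The density $\rho_\beta$ satisfies (B). Also $t^{-\eta}$ is proportional to $t^{-\theta/\alpha}e^{-bt}$ only when $b=0$ and $\eta=\theta/\alpha$. Both claims now follow from Theorem 6.1(ii). ∎

### 6.1 A three-parameter diagram outside the power tempered class

For $0<\beta<1$ and $0<d<\eta$, put
$$
\rho_{\beta,d}(s)=e^{-s}\big(\rho_\beta(s)+d/s\big).
$$
This Lévy density satisfies (B). The density $f$ of its total mass satisfies
$$
\int_0^\infty e^{-\lambda t}e^tf(t)\,dt=\lambda^{-d}e^{1-\lambda^\beta},\qquad\lambda>0.
$$
Hence $\int e^tf(t)dt=\infty$, whereas
$$
\int_0^\infty t^{-\eta}e^tf(t)\,dt=\frac1{\Gamma(\eta)}\int_0^\infty\lambda^{\eta-d-1}e^{1-\lambda^\beta}d\lambda<\infty.
$$
Let $\mathcal Q(\beta,d,\eta)$ denote $PK(\rho_{\beta,d},\gamma)$ with $\gamma(dt)\propto t^{-\eta}e^tf(t)dt$.

**Proposition 6.3.** *Let $0<\alpha,\beta<1$ and $0<d<\eta$.*

*(i) $PD(\alpha,\alpha\eta)$ coagulated by $\mathcal Q(\beta,d,\eta)$ is $\mathcal Q(\alpha\beta,\alpha d,\alpha\eta)$.*

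*(ii) The dual fragmentation splits the masses independently. With $x=\Lambda(Y)Y_j$, the mass $Y_j$ is split by $PD(\alpha,-\alpha\beta)$ with probability*
$$
\frac{\beta}{\beta+d\,\Gamma(1-\alpha\beta)\,x^{\alpha\beta}},
$$
*and by $PD(\alpha,0)$ otherwise.*

*(iii) There is no Lévy density $\tilde\rho$, with total mass density $\tilde f$, for which $\mathcal Q(\beta,d,\eta)=PK(\tilde\rho,\tilde\gamma)$ and $\tilde\gamma(dt)\propto t^{-\eta}\tilde f(t)dt$.*

*Proof.* Apply Theorem 6.1(i) with $\theta=\alpha\eta$, $b=-1$ and $a=1$. We have
$$
\int\rho_\beta(s)q(s,x)\,ds=\rho_{\alpha\beta}(x),\qquad\int s^{-1}q(s,x)\,ds=\alpha/x.
$$
So $\rho^*=\rho_{\alpha\beta,\alpha d}$, which gives (i).

Under the substitution $y=xs^{-1/\alpha}$, the two integrands become proportional to $y^{\alpha\beta}f_\alpha(y)dy$ and $f_\alpha(y)dy$. These are the mixing laws of $PD(\alpha,-\alpha\beta)$ and $PD(\alpha,0)$. Their weights in $\gamma^{(x)}$ are proportional to $\rho_{\alpha\beta}(x)$ and $\alpha d/x$. This gives (ii).

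For (iii), suppose such a $\tilde\rho$ exists, and let $\tilde\psi$ be its Laplace exponent. Under $\mathcal Q(\beta,d,\eta)$, the quantity $x^\beta\#\{j:W_j>x\}$ has an almost surely positive limit as $x\to0$, by the Poisson law of large numbers. Power tempering is an equivalent change of measure, so the same is true of the Poisson process with intensity $\tilde\rho$. Markov's inequality then forces $\int_x^\infty\tilde\rho\ge x^{-\beta/2}$ for small $x$. Hence $\tilde\psi(\lambda)\ge c\lambda^{\beta/2}$ for large $\lambda$.

Keep each $W_j$ independently with probability $1/2$, and let $D$ be the total mass kept. In either Poisson representation, $D=T_1/(T_1+T_2)$, where $T_1$ and $T_2$ are independent and each has half the Laplace exponent. The representation through $\tilde\rho$ gives
$$
\mathbb ED^{-\eta}=C\int_0^\infty\lambda^{\eta-1}e^{-\tilde\psi(\lambda)/2}d\lambda<\infty.
$$
The representation through $\rho_{\beta,d}$ gives
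$$
\mathbb ED^{-\eta}=C\,\mathbb E[T_1^{-\eta}e^{T_1}]\,\mathbb E[e^{T_2}]=\infty.
$$
This is a contradiction. ∎

## 7. Some comments about the hypotheses

A growth condition on $\rho$ cannot simply be omitted from Theorem 6.1(ii). For the gamma Lévy density $\rho(s)=\nu s^{-1}e^{-s}$, the two-sided bound in (B) holds, but $K(r)\to\nu\log2$. Here $PK(\rho,\gamma)=PD(0,\nu)$ for every $\gamma$. If $P=PD(\alpha,\theta)$ and $\nu>\theta/\alpha$, then $R$ is Poisson-Kingman whatever $\gamma$ is, by Proposition 5.1 of Ho, James and Lau (2006). We do not claim that the rate $\log(1/r)$ in (B) is optimal.

The restriction to Poisson-Kingman coagulators also matters. Dong, Goldschmidt and Martin (2006) pass from $PD(\alpha,\theta+1)$ to $PD(\alpha,\theta)$ by merging a random subset of the blocks into one. Coagulations of that kind are not classified here. Neither is the case $\alpha=0$, nor the case where $P$ comes from a non-stable Lévy density.

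## References

Bassetti, F., Casarin, R. and Rossini, L. (2020). Hierarchical species sampling models. *Bayesian Anal.* **15**, 809–838.

Bertoin, J. and Pitman, J. (2000). Two coalescents derived from the ranges of stable subordinators. *Electron. J. Probab.* **5**, no. 7.

Camerlenghi, F., Lijoi, A., Orbanz, P. and Prünster, I. (2019). Distribution theory for hierarchical processes. *Ann. Statist.* **47**, 67–92.

Dales, H. G. (2000). *Banach Algebras and Automatic Continuity.* Oxford University Press.

Dong, R., Goldschmidt, C. and Martin, J. B. (2006). Coagulation-fragmentation duality, Poisson-Dirichlet distributions and random recursive trees. *Ann. Appl. Probab.* **16**, 1733–1750.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* **138**, 5674–5685.

Ho, M.-W., James, L. F. and Lau, J. W. (2006). Coagulation fragmentation laws induced by general coagulations of two-parameter Poisson-Dirichlet processes. arXiv:math/0601608.

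Ho, M.-W., James, L. F. and Lau, J. W. (2025). Inverse clustering of Gibbs partitions via independent fragmentation and dual dependent coagulation operators. *J. Appl. Probab.*, doi:10.1017/jpr.2025.28. Numbering as in arXiv:2211.11223.

James, L. F. (2010). Coag-Frag duality for a class of stable Poisson-Kingman mixtures. arXiv:1008.2420.

James, L. F. (2025). Coagulation-fragmentation duality of infinitely exchangeable partitions from coupled mixed Poisson species sampling models. arXiv:2508.18668.

Nyman, B. (1950). *On the One-Dimensional Translation Group and Semi-Group in Certain Function Spaces.* Thesis, Uppsala University.

Perman, M., Pitman, J. and Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. *Probab. Theory Related Fields* **92**, 21–39.

Pitman, J. (1999). Coalescents with multiple collisions. *Ann. Probab.* **27**, 1870–1902.

Pitman, J. (2003). Poisson-Kingman partitions. In *Statistics and Science: A Festschrift for Terry Speed*, IMS Lecture Notes Monogr. Ser. **40**, 1–34.

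Pitman, J. (2006). *Combinatorial Stochastic Processes.* Lecture Notes in Math. **1875**, Springer.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25**, 855–900.

Zolotarev, V. M. (1986). *One-Dimensional Stable Distributions.* American Mathematical Society.
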